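\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Jo}{J_{\mathrm{opt}}}
\begin{document}

\title[A Cubic Law for Cooperative Optical Beam Tracking]{A Cubic Law for
Cooperative Optical Beam Tracking with Narrow Beams and Slow Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two optical stations with no side channel must align their beams using only
the photons they send each other. We study how much energy they can exchange
in Komaee's idealized model, which has no background light, no delay and no
limit on steering speed. Let $T$ be the photon budget of a station, and let
$M$ and $K$ be its angular uncertainty, in beam areas, before and after one
photon. For constant power, isotropic Gaussian offsets and Brownian drift of
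rate at most $c_0/\log^2(T+2)$, the optimal energy has order
$T/M+T\min\{1,T/M\}\min\{1,T/K\}$. It is asymptotic to
$(2T/M)\bigl(1+T^2/(3K)\bigr)$ if $1\ll T\ll K\ll M$, the drift rate is
$o(1/\log^2T)$, and the correlation of the offsets stays away from one. The
upper bounds come from a converse for arbitrary Gaussian motion and arbitrary
control laws. The value previously proposed as the optimum can be exceeded by
a factor of order $T$, and by no larger order.
\end{abstract}

\maketitle

\section{Introduction}
A narrow laser beam delivers energy only while it is aimed accurately. In a
two-way link, the light that a station needs for aiming comes from a partner
which has the same difficulty. The customary design divides the task into
\textit{acquisition}, during which the beams scan, and \textit{cooperative
tracking}, during which each station returns its beam along the measured
direction of the incoming light~\cite{GK}.

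Komaee~\cite{K} formulated the cooperative problem as the maximization of the
expected received energy, with linear Gaussian dynamics and space-time
Poisson observations. Applying the filter of Rhodes and Snyder~\cite{RS} at
each station, he obtained a value $J^*$, stated as an upper bound for all
admissible controls, and proposed as optimal the law that keeps each beam on
its filtered estimate. We call this the \textit{centering law}. Related work
returns estimates or stop signals over a separate link~\cite{KKN,BA},
analyzes particular scan patterns~\cite{H}, or designs an in-band handshake
for rotating transceivers~\cite{BKYS}. As far as we know, $J^*$ is the only
limit that has been proposed for all control laws in the model of~\cite{K}.

The argument for $J^*$ treats the arrival times at a station as
uninformative about the error of that station. In a closed loop they can be
informative, because the partner observes this error and controls those
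times. Pointing can therefore be used for signalling, as control is in
Witsenhausen's example~\cite{W}.

In this paper we determine what such signalling is worth. We first prove a
converse for every Gaussian model and every law. It shows that $J^*$ and the
centering law are asymptotically correct when $T+T^2\ll K$. Here $T$ is the
photon budget, and $K$ is the number of beam areas over which a station is
still uncertain after one photon. We then construct laws for constant power,
isotropic offsets spread over $M$ beam areas, and slow Brownian drift. They
meet the converse within an absolute factor for all $T$, $M$ and $K$. When
$1\ll T\ll K\ll M$ and the offsets are not almost perfectly correlated, they
also meet its constant, and the optimum is
\begin{equation*}
\Jo\sim\frac{2T}{M}+\frac{2T^3}{3MK}\sim J^*\left(1+\frac{T^2}{3K}\right).
\end{equation*}
Thus $J^*$ ceases to be correct at $T\asymp\sqrt K$. From there to
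$T\asymp K$, the optimal energy grows as the cube of the budget.

\section{System Description}
A photon received at station $b$ carries two kinds of information. Its
position on the detector measures the error of $b$, with an accuracy set by
the size of the focused spot. Its arrival shows that station $a$ was aimed
correctly at that instant, with an accuracy set by the beam width. When the
beam is much narrower than the spot, the second measurement is the better
one, but it is made at the station that cannot act on it.

To return this measurement, $b$ has to hit $a$. This suggests the following
count, which the proofs make precise. A first hit has probability of order
$T/M$, a return hit has probability of order $T/K$, and a completed round
trip is worth about $T$ photons if both stations can then lock. The product
is the cubic term.

The difficulty is to lock quickly, since neither station knows which of its
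own pointing directions succeeded. We use two devices. In the first, each
station repeats its scan with a cyclic delay equal to the slot in which it
was hit. Both then observe the sum of the two slot numbers, and each
subtracts the one it knows. This idea is borrowed from network
coding~\cite{ACLY}. In the second, a station scans a few widely separated
patches, so that one coarse reading tells it which patch succeeded. This
resembles binning with side information~\cite{SW}, and it gives the exact
constant. Spreading effort thinly to avoid redundant hits is a standard
principle of search theory~\cite{S}.

\section{The Model}
We use the model of~\cite{K} with unit weights on the two stations.
Throughout, $i\in\{a,b\}$ and $j$ is the opposite station. We choose the unit
of angle so that the beam profile is
\begin{equation*}
g(y)=\exp\bigl(-\pi\|y\|^2\bigr),\qquad y\in\mathbb{R}^2,
\end{equation*}
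which has integral one. As in~\cite[Theorem~1]{K}, the photon rates $\nu_t^i$
at perfect alignment are fixed functions. We choose the unit of time so that
$0\leqslant\nu_t^i\leqslant1$. The horizon $T$ is then the photon budget.

Since the plant is linear, the error of station $i$ is $y_t^i-v_t^i$. Here
$y^i$ is the error under zero control, and the \textit{aim} $v^i$ is the
contribution of the control. The pair $(y^a,y^b)$ is a continuous, jointly
Gaussian process. Station $i$ receives photons at rate
\begin{equation}\label{rate}
\nu_t^i\,g\bigl(y_t^j-v_t^j\bigr).
\end{equation}
If its $k$th photon arrives at time $t$, the station adds its own aim to the
position of the photon and obtains the \textit{reading}
$y_t^i+R_t^{1/2}\xi_k^i$. The positive definite matrix $R_t$ describes the
spot, and $\xi_k^i$ is a standard Gaussian vector. We realize the photons at
$i$ as the points below the graph of~\eqref{rate} in a unit Poisson process
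$\Pi^i$ on $[0,T]\times[0,1]$. The objects $(y^a,y^b)$, $\Pi^a$, $\Pi^b$ and
all the $\xi_k^i$ are independent.

A \textit{law} makes $v_t^i$ a measurable function of $t$ and of the arrival
times and readings at station $i$ before $t$. The aim may jump, as it does
under the control of~\cite[Lemma~1]{K}. The energy $J$ of a law is the
expected number of photons received by the two stations in $[0,T]$, and
$\Jo$ is its supremum over laws.

For a $2\times2$ covariance matrix $S$, let $H(S)=\sqrt{\det(I+2\pi S)}$. If
$Y$ is Gaussian with covariance $S$, integration gives
\begin{equation}\label{hit}
\E\,g(Y-v)\leqslant1/H(S),\qquad\text{with equality at }v=\E Y.
\end{equation}
Hence the best open-loop energy is $J_0=m(T)$, where
\begin{equation*}
m(t)=\int_0^t\left(\frac{\nu_u^a}{H(\operatorname{cov}y_u^b)}
+\frac{\nu_u^b}{H(\operatorname{cov}y_u^a)}\right)du.
\end{equation*}
Let $S^i(t;t_1,\dots,t_k)$ be the covariance of $y_t^i$ given the whole path
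$y^j$ and $k$ readings of $y^i$ at the fixed times $t_1,\dots,t_k$. We let
$K\geqslant1$ be any number such that
\begin{equation}\label{Kdef}
H\bigl(S^i(t;t_1,\dots,t_k)\bigr)\geqslant K/k
\end{equation}
for both stations, all $k\geqslant1$, and all times in $[0,T]$.

We write $J_c$ for the energy of the centering law. The only property of this
law that we use is that $v_t^i=\E y_t^i$ until station $i$ receives a photon.
The partial differential equation that defines $J^*$
in~\cite[Theorem~1 and Corollary~1]{K} is the backward equation of the
following pair of counters. Counter $i$ jumps at rate $\nu_t^i/H(P_t^j)$,
where $P_t^j$ is the covariance of $y_t^j$ given readings at the earlier jump
times of counter $j$, these times being treated as constants. Thus $J^*$ is
the expected total number of jumps in $[0,T]$.

Our constructions concern the \textit{drifting model}, in which
\begin{equation*}
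\nu_t^i=1,\qquad R_t=\varrho I,\qquad y_t^i=X^i+Z_t^i.
\end{equation*}
The offsets $X^a,X^b$ are centered and jointly Gaussian, with covariances
$\sigma^2I$ and cross-covariance $\kappa\sigma^2I$, where $\sigma>0$ and
$0\leqslant\kappa<1$. The drifts $Z^a,Z^b$ are jointly Gaussian Brownian
motions with covariance $DtI$, $D\geqslant0$. They start at zero, are
independent of the offsets, and may be correlated with each other. This is
the model of~\cite{K} with integrators as pointing assemblies and a Brownian
line of sight, so every piecewise constant aim is produced by an impulsive
control. In this model we put
\begin{equation}\label{MK}
s=(1-\kappa^2)\sigma^2,\qquad M=1+2\pi\sigma^2,\qquad
K=1+\frac{2\pi s\varrho}{s+\varrho}\leqslant M.
\end{equation}
Conditioning also on the drifts shows that
$S^i(t;t_1,\dots,t_k)\geqslant(1/s+k/\varrho)^{-1}I$, so this $K$
satisfies~\eqref{Kdef}. Moreover,
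\begin{equation}\label{open}
m(t)\leqslant\frac{2t}{M},\qquad J_0\geqslant\frac{2T}{M+2\pi DT}.
\end{equation}

\section{The Control Problem}
We begin with bounds that hold for the general model.

\begin{theorem}\label{converse}
If $K$ satisfies~\eqref{Kdef}, then
\begin{equation}\label{upper}
\Jo\leqslant J_0+\frac1K\int_0^T\bigl(1+2(T-t)\bigr)m(t)\,dt,
\qquad \Jo\leqslant(1+2T)J_0.
\end{equation}
Moreover,
\begin{equation}\label{source}
J_c\geqslant\left(1-\frac{T+T^2}{K}\right)J_0,\qquad
J_0\leqslant J^*\leqslant e^{T/K}J_0.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{AppA}.
\end{proof}

\begin{corollary}\label{small}
Along any sequence of models with $J_0>0$ and $(T+T^2)/K\to0$, we have
$\Jo\sim J_c\sim J^*\sim J_0$.
\end{corollary}
\begin{proof}
Since $m(t)\leqslant J_0$, the first bound in~\eqref{upper} is at most
$J_0\bigl(1+(T+T^2)/K\bigr)$. Combine this with~\eqref{source}.
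\end{proof}

\begin{remark}
Let $S_t^i$ be the covariance of $y_t^i$ given the path $y^j$. If
$S_t^i\leqslant\beta R_t$ for all $i$ and $t$, one may take
$K=\inf_{i,t}H\bigl(S_t^i/(1+\beta)\bigr)$. Indeed, given $y^j$, write
$y_t^i,y_{t_1}^i,\dots,y_{t_k}^i$ as affine functions of one standard Gaussian
vector. Each reading adds at most $\beta I$ to the inverse covariance of this
vector. Hence $S^i(t;t_1,\dots,t_k)\geqslant S_t^i/(1+k\beta)$,
and~\eqref{Kdef} follows from $H(S/k)\geqslant H(S)/k$.
\end{remark}

In the drifting model, \eqref{open} and~\eqref{upper} give
\begin{equation}\label{cubic}
\Jo\leqslant\frac{2T}{M}+\frac{T^2}{MK}+\frac{2T^3}{3MK}.
\end{equation}
The next two theorems show that these bounds are sharp.

\begin{theorem}\label{order}
There are absolute constants $c_0,c_1>0$ such that every drifting model with
$D\log^2(T+2)\leqslant c_0$ satisfies $c_1\Psi\leqslant\Jo\leqslant4\Psi$,
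where
\begin{equation*}
\Psi=\frac TM+T\min\left\{1,\frac TM\right\}\min\left\{1,\frac TK\right\}.
\end{equation*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{AppB}. It gives $c_0\leqslant1/100$, so the
hypothesis implies $D\leqslant1$.
\end{proof}

\begin{theorem}\label{constant}
Consider a sequence of drifting models with $T\to\infty$, $T/\varrho\to0$,
$\varrho/s\to0$ and $D\log^2T\to0$. Then
\begin{equation*}
\Jo\sim\frac{2T}{M}\left(1+\frac{T^2}{3K}\right).
\end{equation*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{AppC}.
\end{proof}

If $\kappa$ stays away from one, the first three hypotheses of
Theorem~\ref{constant} amount to $1\ll T\ll K\ll M$. We now compare the
optimum with the results of~\cite{K}. The constants implied by $\asymp$ and
$\gtrsim$ are absolute.

\begin{corollary}\label{gap}
In every model, $\Jo\leqslant(1+2T)J^*$. Under the hypothesis of
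Theorem~\ref{order}, if $2\leqslant T\leqslant K$, then
\begin{equation*}
\frac{\Jo}{J^*}\asymp1+\frac{T^2}{K},\qquad
\frac{\Jo}{J_c}\gtrsim\frac{T^2}{K(\log T+DT)}.
\end{equation*}
In particular, $\Jo/J^*\asymp T$ when $T=K$. Under the hypotheses of
Theorem~\ref{constant}, $\Jo/J^*\sim1+T^2/(3K)$.
\end{corollary}
\begin{proof}
The first claim follows from~\eqref{upper} and~\eqref{source}.
By~\eqref{open} and~\eqref{source}, $J^*\asymp T/M$ when $T\leqslant K$ and
$D\leqslant1$, and $J^*\sim2T/M$ in the setting of Theorem~\ref{constant}. It
remains to bound $J_c$, which is at most $1+2T$ times the probability that
some photon is received. Until that photon, both aims are zero. Put
$\zeta=\max_{t\leqslant T}\|Z_t^i\|$. Then
$\|x+Z_t^i\|^2\geqslant\|x\|^2/2-\zeta^2$, and Doob's inequality gives
$\E\zeta^2\leqslant8DT$. Since $M\geqslant2$, the density of $X^i$ is at most
$2/M$. The probability is therefore at most
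\begin{equation*}
\frac4M\,\E\int\min\bigl\{1,Te^{\pi\zeta^2-\pi\|x\|^2/2}\bigr\}dx
\leqslant\frac8M\,(1+\log T+8\pi DT).\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Corollary~\ref{gap} contradicts the upper bound of~\cite[Corollary~1]{K} and
the optimality of centering. It does so even when $y^a$ and $y^b$ are
independent. The point of failure is Step~I of the appendix of~\cite{K}, where
the posterior of a station's state is taken to be the Gaussian one
of~\cite{RS} under every law.
\end{remark}

Both constructions end with the same tracking law. We describe it using
rapid scans. In a \textit{relaxed law} there are finitely many deterministic
decision times. At each of them a station uses its own observations to choose
a measure $\mu$ of mass at most one. Until the next decision, the factor
$g(y-v)$ in~\eqref{rate} is replaced by $\int g(y-v)\mu(dv)$. The energy of a
relaxed law is at most $\Jo$; see (P-1) in Appendix~\ref{AppB}. A station is
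\textit{dark} if $\mu=0$. For $d\geqslant1$, it \textit{aims a beam of width
$d$ at $c$} if $\mu$ is Gaussian with mean $c$ and covariance
$(d^2-1)I/(2\pi)$. The resulting profile is $g_d(y-c)$, where
\begin{equation*}
g_d(y)=d^{-2}\exp\bigl(-\pi\|y\|^2/d^2\bigr).
\end{equation*}
For $T>1$, we call the paths $y^a,y^b$ \textit{$\delta$-regular} if
\begin{equation*}
\|y_t^i-y_u^i\|^2\leqslant\delta\left(1+\frac{|t-u|}{\log T}\right)
\qquad\text{for }t,u\in[0,T],\ i=a,b.
\end{equation*}

\begin{lemma}\label{track}
For every $\epsilon>0$ there is $\delta\in(0,1)$ with the following property.
Let $\nu_t^i=1$, $1\leqslant d_0\leqslant\sqrt{\delta T}$ and $t_0\in[0,T]$.
There is a relaxed law on $[t_0,T]$ in which station $i$ uses only a private
input $c^i\in\mathbb{R}^2$ and its photon counts after $t_0$. Given
$\delta$-regular paths and inputs with $\|y_{t_0}^i-c^i\|\leqslant d_0$ for
$i=a,b$, its expected energy on $[t_0,T]$ is at least $2(T-t_0)-\epsilon T$.
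\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/10]$ and a finite $\eta$-net $G$ of the closed unit disc. We
choose $B\geqslant1$ large in terms of $\eta$, and then $\delta\leqslant1/e$
small. Put $\ell_d=\log(T/d^2)$, so that
$1\leqslant\ell_d\leqslant\log T$ for $1\leqslant d\leqslant d_0$.

A \textit{round} of width $d$ consists of $|G|$ probe slots followed by $|G|$
report slots. Both groups are indexed by $G$, and each slot has length
$Bd^2\ell_d$. In probe slot $z$, station $i$ aims a beam of width $d$ at
$c^i+dz$. It notes the index of a probe slot in which it received the most
photons. In the report slot with that index it aims a beam of width $d$ at
$c^i$, and in the other report slots it is dark. If it receives a photon in
report slot $z$, it replaces $c^i$ by $c^i+dz$ at the end of the round. The
successive widths are $\max\{1,2^{-k}d_0\}$, $k=0,1,\dots$. Each round of
width one is followed by a \textit{hold}, lasting $1/\eta$ times as long as
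the round, during which $v_t^i=c^i$.

A round, with its hold if any, lasts at most $B'd^2\ell_d$, where
$B'=2|G|B(1+1/\eta)$. If $\delta(1+B')\leqslant\eta^2$, each path moves by at
most $\eta d$ in this time. Suppose that at the start of the round both points
$p^i=(y^i-c^i)/d$ lie in the unit disc. The probe of station $i$ nearest to
$p^i$ delivers a Poisson count of mean at least $B\ell_de^{-4\pi\eta^2}$. Any
probe farther than $4\eta$ from $p^i$ has mean at most
$B\ell_de^{-9\pi\eta^2}$. Each report has mean at least $B\ell_de^{-4\pi}$. For
independent Poisson variables with means $\mu_1>\mu_2$, the Chernoff bound is
\begin{equation*}
\Pr\{N_2\geqslant N_1\}\leqslant
\exp\bigl(-(\sqrt{\mu_1}-\sqrt{\mu_2})^2\bigr).
\end{equation*}
So for $B$ large, except with probability $e^{-2\ell_d}=(d^2/T)^2$, each
station $i$ receives an index within $4\eta$ of $p^i$. Its new center is then
within $5\eta d\leqslant d/2$ of $y^i$ at the end of the round and throughout
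the hold. In particular, our supposition holds for the next round.

The failure probabilities of the rounds of width greater than one sum to at
most $2\delta^2$. There are at most $T$ rounds of width one, and they
contribute at most $1/T\leqslant\delta$. Since $\ell_d\leqslant\sqrt T/d$, the
rounds of width greater than one and the first round of width one together
last at most $3B'\sqrt\delta\,T$. The holds therefore yield expected energy at
least
\begin{equation*}
2(1-3\delta)\,e^{-25\pi\eta^2}\,\frac{T-t_0-3B'\sqrt\delta\,T}{1+\eta}.
\end{equation*}
Taking first $\eta$ and then $\delta$ small proves the lemma.
\end{proof}

\section{Conclusion}
Beyond what open-loop pointing delivers, the energy of a cooperative link is
limited by the chance that light completes a round trip. For isotropic
offsets, constant power and slow Brownian drift, this limit has been attained
within an absolute factor, and with its exact constant in the regime of
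Theorem~\ref{constant}. The constant has not been determined when
$T\asymp K$ or $K\asymp M$, and no matching law has been given for fast
drift. The constructions rely on the absence of background light and on
unlimited steering speed.

\appendix
\section{Proof of Theorem~\ref{converse}}\label{AppA}
Fix a law. Let $N_t^i$ be the number of photons at station $i$ in $[0,t]$, let
$\tau^i$ be the time of the first one ($\infty$ if there is none), and put
$\tau=\max\{\tau^a,\tau^b\}$. Almost surely no two photons are simultaneous.

\medskip\noindent Step I: For $t\leqslant\tau^i$, the aim $v_t^i$ equals a
deterministic function $\bar v_t^i$. Let $\bar N^j$ be the counting process
obtained from $\Pi^j$ with the rate $\nu_t^jg(y_t^i-\bar v_t^i)$ on all of
$[0,T]$. It is a function of $y^i$ and $\Pi^j$, and it agrees with $N^j$ up to
time $\tau^i$. By~\eqref{hit},
\begin{equation}\label{blind}
\E\bigl[\bar N_t^a+\bar N_t^b\bigr]\leqslant m(t),
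\end{equation}
with equality for the centering law.

\medskip\noindent Step II: We show that for measurable $f\geqslant0$,
\begin{equation}\label{trip}
\E\bigl[f(\tau);\,\tau\leqslant T\bigr]\leqslant\frac1K\int_0^Tf(t)m(t)\,dt.
\end{equation}
Let $\tilde v^b$ be the aim produced by the law of station $b$ from the points
of $\bar N^b$ and the readings at those points. On
$\{\tau^b<t\leqslant\tau^a\}$ we have $v_t^b=\tilde v_t^b$ and
$\bar N_{t-}^b\geqslant1$. The compensation formula for $N^a$ gives
\begin{align*}
\E\bigl[f(\tau);\,\tau^b<\tau^a\leqslant T\bigr]
&=\E\int_0^Tf(t)\mathbf{1}\{\tau^b<t\leqslant\tau^a\}\,
\nu_t^ag(y_t^b-v_t^b)\,dt\\
&\leqslant\int_0^Tf(t)\,
\E\bigl[\mathbf{1}\{\bar N_{t-}^b\geqslant1\}\,g(y_t^b-\tilde v_t^b)\bigr]dt.
\end{align*}
Condition on $y^a$ and $\Pi^b$. This fixes the points $t_1,\dots,t_k$ of
$\bar N^b$ before $t$. The process $y^b$ keeps its Gaussian conditional law
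given $y^a$, and the reading errors remain independent of it. Now condition
also on the $k$ readings. Then $\tilde v_t^b$ is a constant, and $y_t^b$ is
Gaussian with covariance $S^b(t;t_1,\dots,t_k)$. By~\eqref{hit}
and~\eqref{Kdef}, the last expectation is at most $\E\bar N_t^b/K$. Adding the
inequality with $a$ and $b$ exchanged and using~\eqref{blind}
proves~\eqref{trip}.

\medskip\noindent Step III: A photon received before $\tau$ was sent by a
station that had received none, so it is a point of $\bar N^a$ or $\bar N^b$.
One photon arrives at $\tau$ if $\tau\leqslant T$, and afterwards the total
rate is at most two. Therefore
\begin{equation*}
J\leqslant m(T)+\E\bigl[1+2(T-\tau);\,\tau\leqslant T\bigr],
\end{equation*}
and~\eqref{trip} gives the first bound in~\eqref{upper}. The first photon of
the link is also a point of $\bar N^a$ or $\bar N^b$, so it exists with
probability at most $J_0$. On average at most $2T$ photons follow it. This
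gives the second bound.

\medskip\noindent Step IV: Consider the centering law. The processes $N^b$ and
$\bar N^b$ can differ only after $\tau^a$. If $\tau^a<\tau^b$, then
$\bar N_T^a\geqslant1$; otherwise $\tau^a=\tau$. Hence
\begin{equation*}
\bar N_T^b-N_T^b\leqslant\bar N_T^a\bar N_T^b
+\bigl(\bar N_T^b-\bar N_{\min\{\tau,T\}}^b\bigr).
\end{equation*}
Removing a reading increases the covariance, so~\eqref{hit} and~\eqref{Kdef}
with $k=1$ give $\E[\bar N_T^a\mid y^a,\Pi^b]\leqslant T/K$. By~\eqref{trip},
the term in parentheses has mean at most
$\E(T-\tau)^+\leqslant J_0T^2/(2K)$. Adding the inequality for the other
station yields $J_0-J_c\leqslant J_0(T+T^2)/K$.

Finally, consider the counters that define $J^*$. If counter $j$ has not
jumped, then $P_t^j=\operatorname{cov}y_t^j$. If it has jumped at
$t_1,\dots,t_k$, then
$S^j(t;t_1,\dots,t_k)\leqslant P_t^j\leqslant\operatorname{cov}y_t^j$, so
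$1/H(P_t^j)\leqslant k/K$. The mean total number $m^*(t)$ of jumps up to time
$t$ therefore satisfies
\begin{equation*}
m(t)\leqslant m^*(t)\leqslant m(t)+\frac1K\int_0^tm^*(u)\,du.
\end{equation*}
Since $m$ is nondecreasing, Gronwall's inequality completes the proof
of~\eqref{source}.\qed

\section{Proof of Theorem~\ref{order}}\label{AppB}
Two preliminary facts are used here and in Appendix~\ref{AppC}.
\begin{enumerate}
\item[P-1)] The energy of a relaxed law is at most $\Jo$.
\begin{proof}
Refine the decision times to a partition of mesh $h$. On each piece let the
station hold an independent draw from its measure $\mu$, with the missing mass
placed at a remote point. The expected light delivered from that point tends
to zero as it recedes, so we may disregard it. Condition on the paths and the
past, and let $\lambda(t)\leqslant1$ be the relaxed rate at one station on a
piece of length $h'$. In both systems, two or more photons on the piece have
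probability at most $h'^2/2$, and the density of a single photon at $t$ lies
between $e^{-h'}\lambda(t)$ and $\lambda(t)$. The systems can thus be coupled
to differ on $[0,T]$ with probability $O(Th)$. Both total counts are dominated
by a Poisson variable of mean $2T$, so the energies converge as $h\to0$.
Fixing the random seeds suitably gives a nonrandomized law whose energy is at
least the average.
\end{proof}
\item[P-2)] In the drifting model, if $T\geqslant e$ and
$D\log^2T\leqslant\delta/100$, the paths are $\delta$-regular with probability
$1-O(1/T)$. This event depends only on the drifts.
\begin{proof}
Assume $D>0$ and put $\ell=\log T$. Any interval $[u,t]$ lies in a union of $k$
consecutive cells of the grid $\ell\mathbb{Z}$, with
$1\leqslant k\leqslant2(1+|t-u|/\ell)$. It suffices that on each such union,
each coordinate of each drift stays within $\sqrt{\delta k}/4$ of its value at
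the left end. By the Brownian maximal inequality, one such condition fails
with probability at most $2e^{-\delta/(32D\ell)}\leqslant2T^{-3}$. There are
$O(T^2)$ conditions.
\end{proof}
\end{enumerate}

\noindent Step I: The bound $\Jo\leqslant4\Psi$ follows from~\eqref{cubic} if
$T\leqslant K$, from $\Jo\leqslant(1+2T)2T/M$ if $K\leqslant T\leqslant M$, and
from $\Jo\leqslant2T$ if $T\geqslant M$.

For the lower bound, take $\delta$ from Lemma~\ref{track} with $\epsilon=1/2$,
and set $c_0=\delta/100$. Choose an absolute constant $T_0\geqslant1/\delta$
such that for $T\geqslant T_0$ we have $1+T/\log T\leqslant T/16$ and the
probability in (P-2) is at least $1/2$. If $T<T_0$, then
$\Psi\leqslant(1+T_0)T/M$ and~\eqref{open} suffices. Let $T\geqslant T_0$. The
first term of $\Psi$ is covered by~\eqref{open} if $T\leqslant M$, and it is at
most the second term if $T\geqslant M$. It remains to attain the second term.

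\medskip\noindent Step II: Put $d=\sqrt{\delta T}$ and
$\gamma=s/(s+\varrho)$. Let $z_k$, $k\in\mathbb{Z}/n\mathbb{Z}$, be a
$(d/2)$-net of the disc of radius $2\sqrt T$ about the origin. By scaling, $n$
can be taken to be an absolute constant. Divide $[0,T/2]$ into four sweeps of
$n$ equal slots each. In each sweep one station transmits with width $d$ and
the other is dark.
\begin{enumerate}
\item In slot $k$, station $a$ aims at $z_k$. Station $b$ records the slot $p$
and the reading $r$ of its first photon.
\item In slot $k$, station $b$ aims at $\gamma r+z_k$. Station $a$ records the
slot $q$ of its first photon.
\item In slot $k$, station $a$ aims at $z_{k-q}$. Station $b$ records the slot
$k_b$ of its first photon in this sweep.
\item In slot $k$, station $b$ aims at $\gamma r+z_{k-p}$. Station $a$ records
the slot $k_a$ of its first photon in this sweep.
\end{enumerate}
Missing records are set to zero. At $t_0=T/2$ the stations start the law of
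Lemma~\ref{track} with $d_0=d$ and with inputs $c^a=z_{k_a-q}$ and
$c^b=\gamma r+z_{k_b-p}$.

\medskip\noindent Step III: Put $\xi=\sqrt\varrho\,\xi_1^b$ and
$W=(1-\gamma)(X^b-\kappa X^a)-\gamma\xi$. The vector $W$ is centered Gaussian
with covariance $s\varrho I/(s+\varrho)$, and it is independent of $X^a$. Let
$A$ be the event that the paths are $\delta$-regular and that
$\|X^a\|,\|W\|\leqslant\sqrt T$. By~\eqref{MK},
\begin{equation*}
\Pr(A)\geqslant\tfrac12\bigl(1-e^{-\pi T/M}\bigr)\bigl(1-e^{-\pi T/K}\bigr)
\gtrsim\min\{1,T/M\}\min\{1,T/K\}.
\end{equation*}
Fix the paths and $\xi$ in $A$. The drifts then have norm at most $d/4$, and
$V=W+(1-\gamma)\kappa X^a$ has norm at most $2\sqrt T$. Choose net points
$z_{p^*}$ and $z_{q^*}$ within $d/2$ of $X^a$ and $V$, respectively. If the
first photon at $b$ arrives at $t_1$, then
$y_t^b-\gamma r=V+Z_t^b-\gamma Z_{t_1}^b$. Hence, for all $t$ and $t_1$,
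\begin{equation}\label{near}
\|y_t^a-z_{p^*}\|\leqslant d,\qquad\|y_t^b-\gamma r-z_{q^*}\|\leqslant d.
\end{equation}

Call a sweep successful if its first photon arrives in the slot that uses
$z_{p^*}$ (sweeps 1 and 3) or $z_{q^*}$ (sweeps 2 and 4). Given that the
earlier sweeps succeeded, \eqref{near} shows that this slot has mean count at
least $e^{-\pi}/(8n\delta)$. The whole sweep has mean count at most
$1/(8\delta)$. So the sweep succeeds with conditional probability at least
\begin{equation*}
c_2=e^{-1/(8\delta)}\Bigl(1-\exp\bigl(-e^{-\pi}/(8n\delta)\bigr)\Bigr)>0.
\end{equation*}
If all four succeed, then $p=p^*$, $q=q^*$ and $k_a=k_b=p^*+q^*$. The inputs
are then $z_{p^*}$ and $\gamma r+z_{q^*}$, and by~\eqref{near}
Lemma~\ref{track} applies. With (P-1), we obtain
$\Jo\geqslant c_2^4\Pr(A)\,T/2$.\qed

\section{Proof of Theorem~\ref{constant}}\label{AppC}
The hypotheses give $M\sim2\pi\sigma^2$, $K\sim2\pi\varrho$ and $T/K\to0$. The
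upper bound therefore follows from~\eqref{cubic}. For the lower bound, fix
$\epsilon\in(0,1/2)$ and take $\delta$ from Lemma~\ref{track}. By (P-2) the
paths are $\delta$-regular with probability $1-o(1)$. We condition on drifts
with this property, and all estimates below are uniform in them.

\medskip\noindent Step I: Let the integer $n$ tend to infinity so slowly that
\begin{equation*}
n^{20}\max\{T/\varrho,\ \varrho/s,\ 1/\log T\}\to0,
\end{equation*}
and put
\begin{equation*}
F=n^3,\qquad L=n^7,\qquad d=\sqrt T/n^3,\qquad w=\sqrt T/n,\qquad
d_0=2\sqrt n\,w.
\end{equation*}
Eventually $1\leqslant d\leqslant w$ and $d_0^2=4T/n\leqslant\delta T$, and the
range of each drift has diameter at most $d$. Divide $[0,T]$ into $F$ equal
frames. The last fraction $1/n$ of a frame is its \textit{alarm slot}, and the
rest is its \textit{search slot}. With $e_1=(1,0)$, define
\begin{equation*}
z_k=3kn\sqrt\varrho\,e_1\quad(1\leqslant k\leqslant L),\qquad
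\varphi(y)=\frac1L\sum_{k=1}^Lg_d(y-z_k).
\end{equation*}
A reading is \textit{marked} if it lies within $n\sqrt\varrho$ of some $z_k$,
which is then unique. Both stations obey the following rules.
\begin{enumerate}
\item Transmit the profile $\varphi$ in search slots and stay dark in alarm
slots, until the end of the first search slot in which a photon is received.
Let $r$ be the first reading in that slot.
\item If $r$ is marked by $z_k$, aim a beam of width $2\sqrt n\,d$ at $z_k$ in
the alarm slot of the same frame. At the end of the frame, start the law of
Lemma~\ref{track} with input $z_k$.
\item If $r$ is unmarked, stay dark in alarm slots, and aim a beam of width $w$
at $r+fwe_1$ in the search slot of each later frame $f$. If a photon arrives in
the alarm slot of such a frame, start the law of Lemma~\ref{track} at the end
of that frame with input $r+fwe_1$.
\end{enumerate}

\medskip\noindent Step II: The searches deliver little light to any one path.
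The sum of a nonnegative unimodal function over points at least one apart is at
most its maximum plus its integral. Since the $z_k$ are at least $d$ apart,
\begin{equation}\label{dose1}
T\sup_y\varphi(y)\leqslant\frac{2T}{Ld^2}=\frac2n.
\end{equation}
Since a path moves by at most $w$, the integrated rate produced by the search
in rule~(3) is, for every $r$, at most
\begin{equation}\label{dose2}
\frac{T}{Fw^2}\sup_{x\in\mathbb{R}}\sum_{f\in\mathbb{Z}}
\max_{|u|\leqslant1}e^{-\pi(x+u-f)^2}\leqslant\frac4n.
\end{equation}
Let $\varphi^\circ$ be $\varphi$ restricted to the discs of radius $\sqrt n\,d$
about the $z_k$, and let $g_w^\circ$ be $g_w$ restricted to the disc of radius
$\sqrt n\,w$ about the origin. Each has integral at least $1-e^{-\pi n}$. The
function $x\mapsto\varphi^\circ(x+Z_t^i)$ vanishes unless
$\|x\|\leqslant4n^8\sqrt\varrho=o(\sigma)$, and there the density of $X^i$ is
$(1+o(1))/M$. Hence, uniformly in $t$,
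\begin{equation}\label{call}
\E\,\varphi^\circ(y_t^i)\geqslant(1-o(1))/M.
\end{equation}

Let $U$ be the integral of $\varphi(y_t^a)+\varphi(y_t^b)$ over all search
slots. Both stations follow rule~(1) until the first photon of the link. Since
$U\leqslant4/n$, this photon exists with probability
\begin{equation}\label{first}
\E\bigl[1-e^{-U}\bigr]\geqslant(1-2/n)\,\E U\geqslant(1-o(1))\frac{2T}{M}.
\end{equation}

\medskip\noindent Step III: For $2\leqslant f\leqslant F$, let $A_f$ be the
event that both of the following hold.
\begin{itemize}
\item The first photon of the link arrives at $b$, at a time $t_1$ in a search
slot before frame $f$. Its reading $r$ is unmarked, and
$\|y_{t_1}^a-z_k\|\leqslant\sqrt n\,d$ for some $k$.
\item The first photon at $a$ arrives at a time $t_2$ in the search slot of
frame $f$, and $\|y_{t_2}^b-r-fwe_1\|\leqslant\sqrt n\,w$.
\end{itemize}
Put $\xi=\sqrt\varrho\,\xi_1^b$, so that $r=X^b+Z_{t_1}^b+\xi$. Before $t_2$,
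station $a$ is dark in alarm slots, so nothing interrupts the search of
station $b$. Given $X^a$, $X^b$ and $\xi$, the density of $(t_1,t_2)$ is the
product of the two rates and the two probabilities of no earlier photon.
By~\eqref{dose1} and~\eqref{dose2}, its restriction to $A_f$ is at least
\begin{equation*}
e^{-8/n}\,\varphi^\circ\bigl(X^a+Z_{t_1}^a\bigr)\,
g_w^\circ\bigl(Z_{t_2}^b-Z_{t_1}^b-\xi-fwe_1\bigr)\,
\mathbf{1}\{r\text{ is unmarked}\}.
\end{equation*}

Only the indicator depends on $X^b$. Given $X^a$ and $\xi$, the density of
$X^b$ is at most $1/(2\pi s)$, so $r$ is marked with probability at most
$n^9\varrho/(2s)=o(1)$. The factor $g_w^\circ$ vanishes unless
$\|\xi\|\leqslant3n^2\sqrt T=o(\sqrt\varrho)$, and there the density of $\xi$
is $(1+o(1))/K$. Finally, $X^a$ is independent of $\xi$, and~\eqref{call}
applies to the factor $\varphi^\circ$. Integrating over $t_1$ and $t_2$ gives,
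uniformly in $f$,
\begin{equation}\label{Af}
\Pr(A_f)\geqslant(1-o(1))\frac{(f-1)T^2}{F^2MK}.
\end{equation}

\medskip\noindent Step IV: On $A_f$ the path $y^a$ stays within
$2\sqrt n\,d=o(\sqrt\varrho)$ of $z_k$. The error of the first reading at $a$
is independent of $A_f$, so this reading is marked by $z_k$ with conditional
probability $1-o(1)$. The alarm of rule~(2) then has mean count at least
\begin{equation*}
\frac{T}{nF}\cdot\frac{e^{-\pi}}{4nd^2}=\frac{ne^{-\pi}}{4}\to\infty,
\end{equation*}
so $b$ receives it with probability $1-o(1)$. Both stations then start the law
of Lemma~\ref{track} at $t_0=fT/F$. The errors of their inputs are at most
$2\sqrt n\,d$ and $\sqrt n\,w+d$, and both are at most $d_0$. The expected
energy after $t_0$ is thus at least $2T(1-f/F)-\epsilon T$.

The events $A_f$, together with their counterparts with $a$ and $b$ exchanged,
are disjoint. The photon counted in~\eqref{first} precedes $t_0$, so the two
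contributions add. Using~\eqref{Af}, averaging over the drifts and applying
(P-1), we find
\begin{align*}
\Jo&\geqslant(1-o(1))\left[\frac{2T}{M}+\frac{2T^3}{MK}\sum_{f=2}^F
\frac{f-1}{F^2}\left(2-\frac{2f}{F}-\epsilon\right)^{\!+}\right]\\
&\geqslant(1-o(1))\left[\frac{2T}{M}
+\left(\frac23-\epsilon\right)\frac{T^3}{MK}\right].
\end{align*}
Since $\epsilon$ is arbitrary, the theorem follows.\qed

\begin{thebibliography}{99}
\bibitem{GK} R.~M. Gagliardi and S.~Karp, \textit{Optical Communications},
2nd ed., Wiley, 1995.
\bibitem{K} A.~Komaee, Cooperative stochastic control for optical beam
tracking, arXiv:math/0702616, 2007.
\bibitem{RS} I.~B. Rhodes and D.~L. Snyder, Estimation and control performance
for space-time point-process observations, \textit{IEEE Trans. Automat.
Control} \textbf{22} (1977), 338--346.
\bibitem{KKN} A.~Komaee, P.~S. Krishnaprasad and P.~Narayan, Active pointing
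control for short range free-space optical communication, \textit{Commun.
Inf. Syst.} \textbf{7} (2007).
\bibitem{BA} M.~S. Bashir and M.-S. Alouini, Signal acquisition with
photon-counting detector arrays in free-space optical communications,
arXiv:1912.10586, 2019.
\bibitem{H} G.~Hechenblaikner, Analysis of performance and robustness against
jitter of various search methods for acquiring optical links in space,
arXiv:2202.00784, 2022.
\bibitem{BKYS} S.~Bhunia, M.~R. Khan, M.~Yuksel and S.~Sengupta, In-band LOS
discovery using highly directional transceivers, \textit{Ad Hoc Networks},
2019.
\bibitem{W} H.~S. Witsenhausen, A counterexample in stochastic optimum
control, \textit{SIAM J. Control} \textbf{6} (1968), 131--147.
\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li and R.~W. Yeung, Network
information flow, \textit{IEEE Trans. Inform. Theory} \textbf{46} (2000),
1204--1216.
\bibitem{SW} D.~Slepian and J.~K. Wolf, Noiseless coding of correlated
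information sources, \textit{IEEE Trans. Inform. Theory} \textbf{19} (1973),
471--480.
\bibitem{S} L.~D. Stone, \textit{Theory of Optimal Search}, Academic Press,
1975.
\end{thebibliography}
\end{document}
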